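# Asymptotic Theory of Weight Decay and the Generalization Error of Redundant Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** A neural network with redundant hidden units is unidentifiable, and its maximum likelihood estimator overfits strongly. This paper derives the generalization error under ordinary weight decay, for tanh networks of any depth and almost every true network. If the regularization coefficient grows like a power of the sample size $n$, not faster than $\sqrt n$, the error is $O(1/n)$ with a constant independent of the widths. For coefficients above $n^{1/3}$ we obtain the limit distribution, which is the same for all sufficiently wide models. If weight decay does not duplicate the true units, we also obtain explicit chi-square limits and show that the coefficient of order $\sqrt n$ improves on all of them. The results hold for the global minimizer when the widths are bounded or there is one hidden layer, and for a local minimizer with arbitrary depth and widths. Some restriction of this kind is shown to be necessary.

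**Keywords:** Neural network, Generalization error, Unidentifiability, Weight decay, Overparameterization

## 1 Introduction

A multilayer network that is wider than the true one realizes the true function on a continuum of parameters, so that classical asymptotics do not apply. Fukumizu ([6], [7]) showed that the likelihood ratio of a three-layer perceptron then diverges, with the order $\log n$ if two units are redundant. Two problems remain in [6]. The generalization error is left open, and the proposed regularizer rests on a parameterization that depends on the unknown true function. Weight decay is set aside there, because near a singularity the norm of the parameter does not measure the distance between functions.

This mismatch turns out to make weight decay effective. For example, consider a redundant unit with one input and small weights:
$$b\tanh(ax+c)=\sum_{m\ge0}\frac{\tanh^{(m)}(c)}{m!}\,ba^mx^m. \tag{1}$$
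To fit the noise in $n$ data, the coefficient of $x^m$ must reach the order $n^{-1/2}$. The penalty $\lambda_n(a^2+b^2)$ is then at least of the order $\lambda_nn^{-1/(m+1)}$. If $\lambda_n$ is a power of $n$, only finitely many degrees can be afforded. Adding units does not help, since $\sum|b||a|^m\le(\sum(a^2+b^2))^{(m+1)/2}$ for $m\ge1$.

This paper develops the observation into an asymptotic theory for any depth. We prove that the generalization error is $O(1/n)$ with a width-independent constant (Theorem 1), derive its limit distribution (Theorems 3 and 4), and compare the orders of $\lambda_n$ (Theorem 5). The main difficulty is that weight decay may spread a true unit over several copies, whose fluctuations interact across layers.

The known limit theorems for maximum likelihood on compact parameter sets and for Bayes estimation ([2], [15], [20]) have limits that depend on the size of the model. Norm-based bounds ([3], [10]) are free of the widths, but are of the order $n^{-1/2}$. Precise width-independent errors under weight decay have been derived for shallow quadratic networks in a high-dimensional regime ([9]). To our knowledge, no width-independent limit law has been available for multilayer perceptrons, even with one hidden layer.

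## 2 Unidentifiability and Networks of Minimum Norm

We consider networks with $L\ge1$ hidden layers of widths $H_1,\dots,H_L$. The coordinates of $x\in\mathbb R^d$ form layer $0$, and the output unit $o$ forms layer $L+1$. The *input* of a unit $p$ is
$$y_p=c_p+\sum_qw_{pq}h_q, \tag{2}$$
where $q$ runs over the preceding layer, $h_q=\tanh y_q$ in hidden layers, and $h_q=x_q$ in layer $0$. The network computes $\varphi(x;\theta)=y_o$. The weight decay term is $\Omega(\theta)=\sum w_{pq}^2$. Biases are not penalized, and no parameter is assumed bounded. The distribution $Q$ of $x$ has a bounded density and compact support $\mathcal X$, and $\|\cdot\|$ is the norm of $L^2(Q)$.

The true function $\varphi_0$ is given by a network of the same depth. Its $l$th layer $\mathcal N_l$ has $K_l\ge1$ units. We write $w^0_{kj},c_k^0,z_k,t_k$ for its weights, biases, inputs and outputs, and put $f=\varphi(\cdot;\theta)-\varphi_0$.

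If each true hidden unit $j$ is replaced by $r_j$ copies which share its outgoing weights equally, the function is unchanged and $\Omega$ becomes
$$\omega(r)=\sum_{k,j}(w^0_{kj})^2\,r_k/r_j, \tag{3}$$
where $r_j=1$ in layers $0$ and $L+1$. We assume the following throughout.

1. All $w^0_{kj}$ are nonzero, and in each hidden layer the incoming weight vectors of the true units are linearly independent over $\mathbb Q$.
2. The minimizer $r$ of $\omega$ over the positive integers is unique.

The sublevel sets of $\omega$ are finite, and different $r$ give different quadratic forms in $w^0$. Hence both conditions hold for Lebesgue almost every true network. From now on $r$ is the minimizer, $\Omega^*=\omega(r)$, and $H_l\ge\sum_{j\in\mathcal N_l}r_j$.

We call the true network *unsplit* if all $r_j=1$. By $r_k/r_j\ge1+\log r_k-\log r_j$, this holds if the incoming weights of every hidden unit have at least the norm of its outgoing weights.

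**Lemma 1.** *(a) Let $y_1,\dots,y_N$ be nonconstant inputs of units in layer $l$ of arbitrary networks, with $y_a\ne\pm y_b$ for $a\neq b$. Then $1,\tanh y_1,\dots,\tanh y_N$ are linearly independent.*

*(b) The functions $t_j$, $j\in\mathcal N_0\cup\dots\cup\mathcal N_L$, are algebraically independent.*

Part (a) is a form of the identifiability theorem of Vlačić and Bölcskei ([19]), which extends [18] and [5]. We prove both parts by the classical method of differential fields (see [14]).

*Proof.* Let $\mathbb F_l$ be the field generated over $\mathbb C$ by the outputs of layers $0,\dots,l$ of all networks. It is closed under partial derivatives. The inputs of layer $l$ of all networks form a real vector space. We use induction on the statement

$(*)_l$: $e^y\notin\mathbb F_{l-1}$ for every nonconstant input $y$ of layer $l$.

It is clear for $l=1$. Assume $(*)_l$. Exponentials of inputs of layer $l$ which are distinct modulo constants are then linearly independent over $\mathbb F_{l-1}$. Indeed, differentiating a shortest relation $1+\sum R_ae^{y_a}=0$ shows that every $R_ae^{y_a}$ is constant, against $(*)_l$. Consequently, inputs that are $\mathbb Q$-independent modulo constants have algebraically independent exponentials over $\mathbb F_{l-1}$. With condition 1, this gives (b) layer by layer.

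Now let $y=\beta_0+\sum_{a=1}^N\beta_a\tanh y_a$, with $N\ge1$, $\beta_a\ne0$ for $a\geq1$, and $y_a$ as in (a). Take a finitely generated group of inputs modulo constants which contains all $2y_a$. Let $v_1,\dots,v_m$ be a basis, and put $E_s=e^{v_s}$. Then $e^{2y_a}=\gamma_aE^{k_a\nu_a}$ with $\gamma_a>0$, integers $k_a\ge1$, and primitive $\nu_a\in\mathbb Z^m$. Changing signs of the $y_a$, we may assume $\nu_a\ne-\nu_b$.

Choose $a$ with maximal $k_a$, and put $\zeta=\gamma_a^{-1/k_a}e^{\mathrm i\pi/k_a}$. The prime $P=E^{\nu_a}-\zeta$ of the Laurent ring $\mathbb F_{l-1}[E^{\pm1}]$ divides $1+e^{2y_a}$ exactly once. If it divides $1+e^{2y_b}$, then $\nu_b=\nu_a$ and $\gamma_b\zeta^{k_b}=-1$. This forces $k_b=k_a$ and $\gamma_b=\gamma_a$, so that $b=a$. Thus $y$ has a simple pole along $P$, which proves (a).

Every nonconstant input of layer $l+1$ has the form of this $y$. Suppose $e^y=R\in\mathbb F_l$, and take the group so large that $R\in\mathbb F_{l-1}(E)$. For a partial derivative with $\partial(\nu_a\cdot v)\ne0$, the element $\partial P$ is a unit of the Laurent ring. Hence $\partial y$ has a double pole along $P$, whereas $\partial R/R$ has at most a simple one. This contradiction proves $(*)_{l+1}$. $\square$

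We next introduce local coordinates. Choose disjoint sets $[j]$ of $r_j$ units in the layer of $j$. We call their members *copies* of $j$, and the other units *idle*. By a continuous and invertible change of the biases, we may let an idle unit output
$$h_p=\psi_{c_p}\Big(\sum_qw_{pq}h_q\Big),\qquad\psi_c(s)=\tanh(c+s)-\tanh c.$$
Let $\theta^*$ have $w^*_{pq}=w^0_{kj}/r_j$ and $c^*_p=c^0_k$ for $p\in[k]$, $q\in[j]$, and all other weights zero. The vector $u$ consists of all $u_{pq}=w_{pq}-w^*_{pq}$ and of $u_{p0}=c_p-c^*_p$ for the copies. The idle biases are left arbitrary. For given $\theta$, we choose the sets $[j]$ and the signs of the hidden units so as to minimize the Euclidean norm $|u|$.

**Lemma 2.** *Consider a sequence of networks which have bounded widths or have $L=1$. If $\limsup\Omega\le\Omega^*$ and $f\to0$ on $\mathcal X$, then $|u|\to0$.*

*Proof.* We may pass to subsequences. For bounded widths, let the weights converge, and let the biases converge in $[-\infty,\infty]$. The limit network, in which units with infinite bias are constant, equals $\varphi_0$ on $\mathbb R^d$ by analyticity. Let $[j]$ be the set of its units with input $\pm z_j$ in the layer of $j$, and make all signs positive. For $p\in[k]$, Lemma 1(a) gives $\sum_{q\in[j]}w_{pq}=w^0_{kj}\ne0$. Descending from the output, we see that no $[j]$ is empty. The Cauchy–Schwarz inequality gives $\Omega\ge\omega((\#[j])_j)\ge\Omega^*$, and equality forces $w=w^*$. The inputs of the copies converge to the $z_k$, so their new biases converge to the $c_k^0$.

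For $L=1$, write $\varphi=c+\sum b_p\psi_{c_p}(w_p\cdot x)$ in decreasing order of $b_p^2+|w_p|^2$, padded with zero units. Let the parameters of each unit converge as above. Fix a complex ball containing $\mathcal X$ and meeting all hyperplanes $\{z_j=\mathrm i\pi/2\}$. We have $|w_p|^2\le C/p$, and $|\psi_c(s)|\le2|s|$ for $|\operatorname{Im}s|\le\pi/4$. For large $p_0$, the sums over $p>p_0$ are therefore holomorphic and uniformly bounded on the ball. By Montel's theorem, $\varphi_0$ minus the first $p_0$ limit units is holomorphic there.

A limit unit has a pole along $\{z_j=\mathrm i\pi/2\}$ only if its input is $m_pz_j$ for an odd integer $m_p$. Comparing residues gives $\sum b_p/m_p=w^0_{oj}$ over these units. If there are $r'_j$ of them, they contribute at least $(w^0_{oj})^2/r'_j+r'_j\sum_{j'}(w^0_{jj'})^2$ to $\Omega$. By condition 1, no unit serves two different $j$. Hence $r'=r$, $m_p=\pm1$, the outgoing weights are shared equally, and all other units together contribute $o(1)$ to $\Omega$. $\square$

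Copies and idle units are familiar from the study of loss surfaces ([8], [16]). Lemma 2 determines how many of each weight decay selects.

## 3 Local Structure around the Minimum Norm Network

In this section, no constant depends on the widths or on the idle biases. Let $U\subset\mathbb C^d$ be a neighborhood of $\mathcal X$ of small fixed radius, on which $|\operatorname{Im}x|\le\pi/4$ and all $z_j$ are holomorphic with $|\operatorname{Im}z_j|\le\pi/8$. We write $\|\cdot\|_U$ for the supremum on $U$.

Put $T_l=(1,(t_j)_{j\in\mathcal N_l})$. For a unit $p$ in layer $l$, let $a_p$ have the components $a_{p0}=u_{p0}$ (zero if $p$ is idle) and $a_{pj}=\sum_{q\in[j]}u_{pq}$. For $p\in[k]$ put $\delta_p=y_p-z_k$ and $e_p=h_p-t_k$. For idle $p$ put $\delta_p=\sum_qw_{pq}h_q$ and $e_p=h_p$. In both cases,
$$\delta_p=a_p\cdot T_{l-1}+\sum_q(w^*_{pq}+u_{pq})e_q. \tag{4}$$

**Lemma 3.** *There is $\rho>0$ such that $f$ is holomorphic on $U$ with $\|f\|_U\le C|u|$ for $|u|\le\rho$. For every $\kappa$ there is a finite-dimensional space $W_\kappa$ of polynomials in the $t_j$, independent of the widths, such that $\inf_{g\in W_\kappa}\|f-g\|_U\le C_\kappa|u|^{\kappa+1}$.*

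*Proof.* Allow $u$ to be complex. We have $|e_p|\le2|\delta_p|$ as long as $|\delta_p|\le\pi/8$. By eq.(4), the Cauchy–Schwarz inequality and induction on the layer, the Euclidean norms of $(\delta_p)$ and $(e_p)$ are $O(|u|)$ on $U$ for $|u|\le2\rho$. Now apply Cauchy's estimate to $f$ along the line $\zeta u/|u|$, $|\zeta|\le2\rho$. Every derivative of $\tanh$ at $z_j$ is a polynomial in $t_j$. Hence the coefficient of $\zeta^m$ is a polynomial in the $t_j$ whose degree is bounded in terms of $m$ and $L$. $\square$

We need the second order term explicitly. For $k\in\mathcal N_l$, define the averages and the deviations from them by
$$\Delta_k=\frac1{r_k}\sum_{p\in[k]}a_p,\qquad b_{kq}=\frac1{r_k}\sum_{p\in[k]}u_{pq},$$
$$\xi_p=a_p-\Delta_k\quad(p\in[k]),\qquad\eta_{kq}=b_{kq}-\Delta_{kj}/r_j\quad(q\in[j]).$$
Thus $\sum_{p\in[k]}\xi_p=0$ and $\sum_{q\in[j]}\eta_{kq}=0$. For $l\ge2$ and $j\in\mathcal N_{l-1}$, put
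$$S_j=\frac1{r_j}\sum_{q\in[j]}\xi_q\xi_q^\top,\qquad B_{kj}=\sum_{q\in[j]}\eta_{kq}\xi_q,\qquad A_k=\sum_{q\text{ idle}}\tanh'(c_q)\,b_{kq}a_q.$$
Note that $A_{k0}=0$. With $T=T_{l-2}$, define recursively
$$\mu_k=\Delta_k\cdot T_{l-1}+A_k\cdot T+\sum_{j\in\mathcal N_{l-1}}(1-t_j^2)\big\{w^0_{kj}\mu_j-w^0_{kj}t_j\,T^\top S_jT+B_{kj}\cdot T\big\}, \tag{5}$$
keeping only the first term for $l=1$. Put $F=\mu_o$. Regarding $\Delta,S,B,A$ as free variables, with $S_j$ symmetric and $A_{k0}=0$, we see that $F$ is linear in them. Let $V$ be the range of this linear map.

**Lemma 4.** *For all values of $(\Delta,\xi,\eta,A)$,*
$$|\xi|^2+|A|\le C\|F\|,\qquad|\Delta|\le C(\|F\|+|\eta|\,\|F\|^{1/2}). \tag{6}$$
*If $\rho$ is small enough and $|u|\le\rho$, then*
$$\|f-F\|_U\le C(|u|\,\|F\|+|u|^3). \tag{7}$$
*If moreover a seminorm $N$ satisfies $N\le\|\cdot\|_U$, and $\|\cdot\|\le2N$ on $V$, then*
$$\|F\|+\|f\|_U\le C(N(f)+|u|^3),\qquad\Omega(\theta)-\Omega^*\ge\tfrac12|u|^2-CN(f). \tag{8}$$

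*Proof.* By Lemma 1(b), the $t_j$ may be treated as indeterminates. Suppose that $l\geq 2$ and that every $\mu_k$, $k\in\mathcal N_l$, is a linear combination of the entries of $T_{l-1}$. The coefficients of $t_j^3$ and $t_j^2$ in eq.(5) give $S_j=0$ and $w^0_{kj}\mu_j=-B_{kj}\cdot T$. The remaining terms give $A_k=0$. In particular, the supposition passes to layer $l-1$. Thus $F=0$ implies $S=0$ and $A=0$. If also $B=0$, then all $\mu_k$ and $\Delta_k$ vanish. By linear algebra, $|S|+|A|\le C\|F\|$ and $|\Delta|\le C(\|F\|+|B|)$. Since $|\xi|^2\le C|S|$ and $|B|\le|\eta||\xi|$, eq.(6) follows.

Let a bar denote the average over copies, and put $\mathcal E=|u||\Delta|+|u|^3$. By eq.(4),
$$\bar\delta_k=\Delta_k\cdot T_{l-1}+\sum_jw^0_{kj}\bar e_j+\sum_qb_{kq}e_q,\qquad\delta_p-\bar\delta_k=\xi_p\cdot T_{l-1}+O(|u|^2).$$
We show $\bar\delta_k=\mu_k+O(\mathcal E)$ by induction, the case $l=1$ being exact. The hypothesis for $j$ gives $\delta_q=\xi_q\cdot T+O(|\Delta|+|u|^2)$ for $q\in[j]$. From $e_q=(1-t_j^2)(\delta_q-t_j\delta_q^2)+O(|u|^3)$ we obtain
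$$\bar e_j=(1-t_j^2)(\mu_j-t_jT^\top S_jT)+O(\mathcal E),\qquad\sum_{q\in[j]}b_{kq}e_q=(1-t_j^2)B_{kj}\cdot T+O(\mathcal E).$$
For idle $q$, the differences $e_q-\tanh'(c_q)a_q\cdot T$ form a vector of norm $O(|u|^2)$. The idle units therefore contribute $A_k\cdot T+O(|u|^3)$, and the induction is complete. Eq.(7) follows from eq.(6) and $|u|^2\|F\|^{1/2}\le|u|\|F\|+|u|^3$.

The first part of eq.(8) follows from $\|F\|\le2N(f)+2\|f-F\|_U$ and eq.(7). For the second, we have
$$\Omega(\theta)-\Omega^*=2\sum_{k,j}\frac{r_k}{r_j}w^0_{kj}\Delta_{kj}+|w-w^*|^2, \tag{9}$$
and $|u|^2-|w-w^*|^2\le C(|\Delta|^2+|\xi|^2)$. Hence eq.(6) gives
$$\Omega-\Omega^*\ge|u|^2-C(|\Delta|+\|F\|)\ge\tfrac34|u|^2-C'\|F\|.$$
Insert the bound on $\|F\|$ and decrease $\rho$. $\square$

## 4 Order of the Generalization Error

Let $Y_i=\varphi_0(X_i)+\varepsilon_i$ $(1\le i\le n)$, with independent $X_i\sim Q$ and $\varepsilon_i\sim N(0,\sigma^2)$. With $\|f\|_n^2=\frac1n\sum f(X_i)^2$, the likelihood ratio is
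$$L_n(\theta)=\frac1{\sigma^2}\Big(\sum_i\varepsilon_if(X_i)-\frac n2\|f\|_n^2\Big).$$
Weight decay minimizes $\frac12\sum(Y_i-\varphi(X_i;\theta))^2+\frac{\lambda_n}2\Omega(\theta)$, or equivalently
$$M_n(\theta)=-\sigma^2L_n(\theta)+\tfrac12\lambda_n(\Omega(\theta)-\Omega^*).$$
The widths may depend on $n$. We treat three cases together.

- **(A)** The widths are bounded, and $\hat\theta$ is a global minimizer.
- **(B)** $L=1$, the width is arbitrary, and $\hat\theta$ is a global minimizer.
- **(C)** The widths are arbitrary, and $\hat\theta$ is a minimizer on $\{|u|\le\rho\}$.

The minimum is attained, since a unit with diverging bias becomes constant and can be removed. We fix a measurable minimizer and write $\hat f,\hat u$ for its $f,u$. The generalization error is $\|\hat f\|^2$.

**Theorem 1.** *Suppose $n^\gamma\le\lambda_n\le\Lambda\sqrt n$ for some $\gamma,\Lambda>0$ and all large $n$. In each of the cases (A)–(C), for every $s\ge1$,*
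$$\limsup_{n\to\infty}E\Big[\big(n\sup_{\mathcal X}|\hat f|^2+|L_n(\hat\theta)|\big)^s\Big]\le C_s,$$
*where $C_s$ does not depend on the widths. Moreover, $\|\hat f\|_U=O_p(n^{-1/2})$ and $|\hat u|=O_p(\lambda_n^{-1/2})$.*

In particular, in case (C) the estimator is a local minimizer of $M_n$ with probability tending to one.

*Proof.* We discard finitely many events, each of probability $O(n^{-s})$ for every $s$.

*Step 1.* We show that all competing $\theta$ with $\Omega(\theta)\le n$ satisfy
$$\sum_i\varepsilon_if(X_i)\le\tfrac n4\|f\|_n^2+\ell_n(1+\Omega(\theta)),\qquad\ell_n=O((\log n)^{d+2}). \tag{10}$$
For each integer $1\le m\le n$ we construct at most $n^{Cm}$ linear spaces of dimension $O(m+\log^dn)$, such that every $f$ with $\Omega\le m$ is within $1/n$ of one of them on $\mathcal X$.

Let $\mathcal A_n$ be the space of piecewise polynomials of degree $O(\log n)$ on a fixed fine partition of $\mathcal X$. By Taylor expansion, it approximates within $1/(2n)$ every holomorphic function of size $O(n)$ on $U$. This settles (C). In (A), truncate the hidden biases at $\pm n$, which causes an exponentially small error. Round them and the weights to a grid of mesh $n^{-C}$, and take the span of $1$ and the resulting $f$. In (B), at most $m$ units have incoming weights of norm greater than one, and we round those in the same way. Up to a constant, the other units have a holomorphic sum of size $O(n)$ on $U$. We take the span of the rounded units, $\varphi_0$ and $\mathcal A_n$.

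Given the $X_i$, regard these spaces as subspaces of $\mathbb R^n$, with orthogonal projections $\Pi$. The chi-square tail bound and the union bound give $|\Pi\varepsilon|^2\le C(m\log^2n+\log^dn)$ for all of them, and $|\varepsilon|^2\le2\sigma^2n$. Then $\sum\varepsilon_if(X_i)\le\frac n4\|f\|_n^2+2|\Pi\varepsilon|^2+C$, which proves eq.(10).

*Step 2.* From $M_n(\hat\theta)\le M_n(\theta^*)=0$ we get $\Omega(\hat\theta)\le\Omega^*+|\varepsilon|^2/\lambda_n\le n$. By eq.(10),
$$\tfrac n4\|\hat f\|_n^2+\tfrac12\lambda_n(\Omega(\hat\theta)-\Omega^*)\le\ell_n(1+\Omega(\hat\theta)). \tag{11}$$
Thus $\Omega(\hat\theta)\le\Omega^*+o(1)$ and $\|\hat f\|_n=o(1)$. Networks with bounded $\Omega$ are uniformly Lipschitz, and each fixed ball centered in $\mathcal X$ contains a positive fraction of the $X_i$. So $\sup_{\mathcal X}|\hat f|$ is below any prescribed constant for large $n$, and Lemma 2 gives $|\hat u|\le\rho$ in (A) and (B).

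Fix $\kappa$ with $\gamma(\kappa+1)>1$. By Hoeffding's inequality, $\|\cdot\|\le2\|\cdot\|_n$ on $V+W_\kappa$. Eq.(8) with $N=\|\cdot\|_n$ and eq.(11) give $\lambda_n|\hat u|^2\le C(\ell_n+\Lambda^2)$. Hence $|\hat u|^{\kappa+1}\le n^{-1/2}$ for large $n$, and Lemma 3 yields
$$\|\hat f\|_U\le C(\|\hat f\|_n+n^{-1/2}). \tag{12}$$

*Step 3.* A holomorphic $g$ equals at $X_i$ its mean over a ball $X_i+\mathbb B\subset U$ of fixed radius. Therefore
$$\Big|\frac1{\sqrt n}\sum_i\varepsilon_ig(X_i)\Big|\le\Gamma_n\|g\|_U,\qquad\Gamma_n=\frac1{\operatorname{vol}\mathbb B}\int_U\Big|\frac1{\sqrt n}\sum_i\varepsilon_i1_{X_i+\mathbb B}(\zeta)\Big|\,d\zeta. \tag{13}$$
The normalized sum in the integrand is conditionally normal with variance at most $\sigma^2$, so all moments of $\Gamma_n$ are bounded. Now $M_n(\hat\theta)\le0$ and eqs.(8), (12) and (13) give
$$\tfrac n2\|\hat f\|_n^2+\tfrac14\lambda_n|\hat u|^2\le C(\Gamma_n+\Lambda)(\sqrt n\|\hat f\|_n+1).$$
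It follows that $n\|\hat f\|_U^2+\lambda_n|\hat u|^2+|L_n(\hat\theta)|\le C(1+\Gamma_n^2)$, with $C$ independent of the widths.

On the discarded events, $M_n(\hat\theta)\le0$ bounds $\Omega(\hat\theta)$ and $\|\hat f\|_n$ by polynomials in $n$ and $|\varepsilon|$. The same then holds for $\sup_{\mathcal X}|\hat f|$ and $|L_n(\hat\theta)|$. These events contribute $o(1)$ to every moment. $\square$

The three cases cannot be merged into one statement about global minimizers. The reason is that depth amplifies a signal at little cost, an effect known for homogeneous networks ([11]).

**Theorem 2.** *Let $L\ge13$ and $0<\lambda_n=O(\sqrt n)$, and let all widths exceed a sufficiently large power of $n$. Then the global minimizer satisfies $\frac1n\sum(Y_i-\varphi(X_i;\hat\theta))^2\to0$ and $L_n(\hat\theta)/n\to1/2$ in probability.*

*Proof.* Order the data by the first coordinate $x_1$. With probability tending to one, all gaps exceed $n^{-2}/\log n$. Let $m_i$ be the midpoints of the gaps, let $2b_i$ be the successive differences of the $Y_i$, and put $a=n^2\log^3n$. For a suitable $c$, the function $c+\sum b_i\tanh(a(x_1-m_i))$ fits all data within $o_p(1)$, and $|b|=O_p(\sqrt n)$.

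Put these units in layer 11. Let every other hidden layer carry a scalar $s$ by $N$ identical units with input $s/\sqrt N$. Since $\sqrt N\tanh(s/\sqrt N)=s+O(|s|^3/N)$, these layers are linear up to negligible errors when $N$ is a large power of $n$. A weight matrix of Frobenius norm $G$ between two such layers multiplies $s$ by $G$. We can thus realize the function with eleven matrices of norm at most $(a\sqrt n)^{1/11}$, followed by $L-10\ge3$ matrices of norm $|b|^{1/(L-10)}$. Then $\Omega=O_p(n^{0.46})$, so the minimum of the penalized sum of squares is $o_p(n)$. $\square$

## 5 Asymptotic Distribution of the Generalization Error

Put $v_n=\sqrt n\hat f$ and $\pi_n=\frac12\lambda_n(\Omega(\hat\theta)-\Omega^*)$. Under the assumptions of Theorem 1, $\pi_n$ is tight by eq.(8) and $M_n(\hat\theta)\le0$. We use the following version of the standard argmin argument.

**Lemma 5.** *Assume the conditions of Theorem 1. Let $\mathcal V$ be a finite-dimensional space of polynomials in the $t_j$, and let $\Psi:\mathcal V\to(-\infty,\infty]$ satisfy $\Psi(0)=0$ and $\Psi\ge-C\|\cdot\|$. Suppose that*

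1. *there are random $v_n'\in\mathcal V$ with $\|v_n-v_n'\|_U=o_p(1)$, and every subsequential limit in law $(v,\pi)$ of $(v_n',\pi_n)$ satisfies $\pi\ge\Psi(v)$;*
2. *whenever $\Psi(v)<\infty$, there are deterministic $\theta_n$ with $u\to0$, $\|\sqrt nf-v\|_U\to0$ and $\frac12\lambda_n(\Omega(\theta_n)-\Omega^*)\to\Psi(v)$.*

*Let $Z\sim N(0,\sigma^2I)$ on $(\mathcal V,\|\cdot\|)$. Then $\frac12\|v-Z\|^2+\Psi(v)$ has almost surely a unique minimizer $\hat v$, and $(v_n,\sigma^2L_n(\hat\theta))$ converges in law to $(\hat v,\langle Z,\hat v\rangle-\frac12\|\hat v\|^2)$ in $C(\mathcal X)\times\mathbb R$.*

*Proof.* Define $Z_n\in\mathcal V$ by $\langle Z_n,v\rangle=n^{-1/2}\sum\varepsilon_iv(X_i)$, so that $Z_n\to Z$ in law. By eq.(13) and the law of large numbers,
$$\sigma^2L_n(\hat\theta)=\langle Z_n,v_n'\rangle-\tfrac12\|v_n'\|^2+o_p(1).$$
The analogous expansion holds for the $\theta_n$ of condition 2. The sequence $(v'_n,\pi_n,Z_n)$ is tight. Use $M_n(\hat\theta)\le M_n(\theta_n)$ for a countable dense subset of the finite part of the graph of $\Psi$. With condition 1, this shows that in every subsequential limit $v$ is almost surely a minimizer. Every minimizer is a subgradient at $Z$ of the finite convex function $\sup_v\{\langle\cdot,v\rangle-\frac12\|v\|^2-\Psi(v)\}$. Such a function is differentiable almost everywhere, so the minimizer is almost surely unique. $\square$

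We now define the limit penalty. With $\|\cdot\|_*$ the nuclear norm, put
$$\mathcal J=\sum_{k,j}\frac{r_k}{r_j}w^0_{kj}\Delta_{kj}+\frac12\sum_{p,j}\frac{\xi_{pj}^2}{r_j}+\frac12\sum_{k,q}r_k\eta_{kq}^2+\sum_{l=2}^{L+1}\Big\|\Big(\sqrt{r_k/r_{j'}}\,A_{kj'}\Big)_{k\in\mathcal N_l,\,j'\in\mathcal N_{l-2}}\Big\|_*, \tag{14}$$
where the sums omit the bias components. For $v\in V$, let $J(v)$ be the infimum of $\mathcal J$ over all $(\Delta,\xi,\eta,A)$ with $F=v$, where $\xi$ and $\eta$ have zero sums as in Section 3. The infimum of the empty set is $\infty$.

Eq.(6) gives $\mathcal J\ge\frac14|\eta|^2-C\|F\|$, and shows that upper bounds on $\mathcal J$ and $\|F\|$ confine the variables to a compact set. Hence a finite infimum is attained, $J$ is lower semicontinuous, $J\ge-C\|\cdot\|$, and $J(0)=0$. Multiplying $(\Delta,A)$ by $s>0$ and $(\xi,\eta)$ by $\sqrt s$ shows that $J(sv)=sJ(v)$. Let $\mathcal C$ be the closure of the cone $\{J<\infty\}$. None of $V$, $J$ and $\mathcal C$ involves the widths.

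**Theorem 3.** *Suppose $H_l\ge\sum_{j\in\mathcal N_l}r_j+\min(K_{l-1},K_{l+1})$ for $1\le l\le L$, $\lambda_n/n^{1/3}\to\infty$, and $\lambda_n/\sqrt n\to\tau\in[0,\infty)$. Let $Z\sim N(0,\sigma^2I)$ on $V$. In each of the cases (A)–(C),*
$$\sqrt n\,(\varphi(\cdot;\hat\theta)-\varphi_0)\longrightarrow\operatorname*{argmin}_{v\in\mathcal C}\Big\{\tfrac12\|v-Z\|^2+\tau J(v)\Big\}\quad\text{in law},$$
*where the last term is omitted for $\tau=0$. The expected generalization error satisfies*
$$nE\|\hat f\|^2\longrightarrow R(\tau):=E\sup_{\|v\|=1,\ J(v)<\infty}\big(\langle Z,v\rangle-\tau J(v)\big)_+^2. \tag{15}$$
*For $\tau=0$, we also have $2\sigma^2L_n(\hat\theta)=n\|\hat f\|^2+o_p(1)$.*

*Proof.* We first show that every network satisfies
$$\tfrac12(\Omega-\Omega^*)\ge\mathcal J. \tag{16}$$
In the block $[k]\times[j]$ of $u$, the arrays $\Delta_{kj}/r_j$, $\xi_{pj}/r_j$, $\eta_{kq}$ and the remainder are mutually orthogonal. With eq.(9), this accounts for the first three sums in eq.(14). The weights between an idle unit $q$ and the copies have squared norm at least $\sum_kr_kb_{kq}^2+\sum_{j'}a_{qj'}^2/r_{j'}$. Since $0<\tanh'\le1$, half of this bounds the nuclear norm of the rank one term contributed by $q$. This proves eq.(16).

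Conversely, any $(\Delta,\xi,\eta,A)$ is realized by a network with $\frac12(\Omega-\Omega^*)=\mathcal J+O(|\Delta|^2)$. Take the remainders, the idle biases, and the weights between idle units to be zero. Assign one idle unit to each term in the singular value decompositions of the matrices in eq.(14), with two factors of equal norm and with weights constant over copies. The assumed widths suffice for this.

We apply Lemma 5 with $\Psi=\tau J$ on $\mathcal C$ (zero if $\tau=0$), and $\Psi=\infty$ elsewhere. For condition 1, put $v_n'=\sqrt nF$. Theorem 1 gives $|\hat u|^3=o_p(n^{-1/2})$, so that $\|v_n-v_n'\|_U=o_p(1)$ by eqs.(7) and (8). By eq.(16), $v'_n\in\mathcal C$ and $\pi_n\ge(\lambda_n/\sqrt n)J(v_n')$. The inequality for the limit follows from lower semicontinuity if $\tau>0$, and from $J\ge-C\|\cdot\|$ if $\tau=0$.

For condition 2, take variables attaining $J(v)$. Multiply $(\Delta,A)$ by $n^{-1/2}$ and $(\xi,\eta)$ by $n^{-1/4}$, and realize them as above. Then $|u|=O(n^{-1/4})$ and $F=v/\sqrt n$, so eq.(7) gives the required convergence. For $\tau=0$, a diagonal argument covers the rest of $\mathcal C$.

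Finally, minimization along each ray shows that $\|\hat v\|^2$ is the supremum in eq.(15), and that $\langle Z,\hat v\rangle=\|\hat v\|^2$ if $\tau=0$. The expectations converge by the moment bounds of Theorem 1. $\square$

*Remark.* In this range of $\lambda_n$, all idle units together act as linear connections that skip one layer. For $L=1$, the cone $\mathcal C$ is the sum of the tangent space of the true network, the linear functions of $x$, and the terms $w^0_{oj}\tanh''(z_j)\,T_0^\top S_jT_0$ with $S_j\succeq0$ of rank at most $r_j-1$.

The form of the limit parallels that of Knight and Fu ([12]) for the lasso, and the relation between weight decay and the nuclear norm is standard ([17]). The $n^{-1/4}$ spread of copies and the resulting nonconvex cones also occur in overfitted mixtures ([4], [13]).

## 6 Order of the Regularization Coefficient

For smaller $\lambda_n$, the idle units can afford polynomials of higher degree. We count them for an unsplit true network. Consider a monomial of degree $s\ge1$ in the $t_j$, whose lowest variable lies in layer $l'$. Its *order* for layer $l$ is $s+l-l'-1$. Let $\mathcal P_{l,\kappa}$ be spanned by the monomials in the variables of layers $0,\dots,l-2$ whose order for layer $l$ is at most $\kappa$. With $D$ the number of parameters of the true network, put
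$$D_\kappa=D+\sum_{l=2}^{L+1}K_l\dim\mathcal P_{l,\kappa}.$$
For example, $D_2=D+\sum_lK_lK_{l-2}$. For $L=1$, we have $D_\kappa=K_1(d+2)+\binom{d+\kappa-1}{d}$.

**Theorem 4.** *Suppose that the true network is unsplit, $\kappa\ge2$ is an integer, $H_l\ge K_l+2^\kappa D_\kappa$, and $n^{1/(\kappa+1)}\ll\lambda_n\ll n^{1/\kappa}$. In each of the cases (A)–(C), $\sqrt n\hat f$ is asymptotically normal. The variables $n\|\hat f\|^2/\sigma^2$ and $2L_n(\hat\theta)$ differ by $o_p(1)$, and converge to $\chi^2_{D_\kappa}$ in law and in all moments.*

*Proof.* Let $g_k=\partial\varphi_0/\partial c_k^0$, and let $V_\kappa$ consist of the functions
$$\sum_l\sum_{k\in\mathcal N_l}g_k(\Delta_k\cdot T_{l-1}+P_k),\qquad P_k\in\mathcal P_{l,\kappa},$$
with $\mathcal P_{1,\kappa}=0$. This is $\mu_o$ of eq.(5) with $S=B=0$ and with $P_k$ in place of $A_k\cdot T$. The first argument in the proof of Lemma 4 shows that it determines $(\Delta,P)$. Hence $\dim V_\kappa=D_\kappa$. By Theorem 1, it suffices to verify Lemma 5 for $\mathcal V=V_\kappa$ and $\Psi=0$.

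Let $I_k=\sum_{q\text{ idle}}u_{kq}h_q$. Let $I_k^0$ be the same quantity when every copy feeds $t_j$, instead of its actual output, to the idle units. Put $\beta=|\Delta|+\sum_k\|I_k^0\|_U$. Eq.(4) reads
$$\delta_k=\Delta_k\cdot T_{l-1}+\sum_j(w^0_{kj}+\Delta_{kj})e_j+I_k,$$
and $|I_k-I_k^0|\le C|u|\max_j|e_j|$, the maximum being over copies in lower layers. Induction gives $\delta_k=O(\beta)$, so that $e_j=(1-t_j^2)\delta_j+O(|u|\beta)$. Consequently,
$$f=\sum_l\sum_{k\in\mathcal N_l}g_k(\Delta_k\cdot T_{l-1}+I_k^0)+O(|u|\beta). \tag{17}$$

Expand $I_k^0$ in $u$. A term of degree $m$ contains only monomials of order at most $m$. Indeed, a single $t_j$ has order one for the next layer, the order is subadditive under products, and passing up one layer adds one to both the order and the degree in $u$. No constant occurs, since $\psi_c(0)=0$. As in Lemma 3, we get $I_k^0=P_k+O(|u|^{\kappa+1})$ with $P_k\in\mathcal P_{l,\kappa}$.

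By eq.(17) and the injectivity above, $\beta\le C(\|f\|+|u|\beta+|u|^{\kappa+1})$. Theorem 1 gives $|\hat u|^{\kappa+1}=o_p(n^{-1/2})$, and hence $\beta=O_p(n^{-1/2})$. Thus $v_n$ is within $o_p(1)$ of $V_\kappa$. Also $\pi_n\ge-o_p(1)$ by eq.(8). This is condition 1.

For condition 2, fix $k\in\mathcal N_l$ and a monomial $P\in\mathcal P_{l,\kappa}$ of order $m$ and lowest layer $l'$. Take one idle unit in each of the layers $l'+1,\dots,l-1$, joined in a chain ending at $k$. Connect each factor of $P$ to the chain unit in the next layer, letting the weights of repeated factors add. This uses $m$ weights $s_1,\dots,s_m$. Give the chain units a bias at which no derivative of $\tanh$ vanishes. The contribution $\Phi(s)$ of the chain to $I_k^0$ then satisfies $\partial_1\cdots\partial_m\Phi(0)=\alpha P$, where $\alpha\ne0$ is a product of such derivatives. Hence
$$\sum_{\iota\in\{0,1\}^m}(-1)^{m-\sum_a\iota_a}\,\Phi(h\iota)=h^m(\alpha P+O(h)).$$
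Any fixed multiple of the left side is realized by $2^m$ parallel chains, since $\Phi$ is linear in the last weight. With $h=n^{-1/(2m)}$ the penalty is $O(\lambda_nn^{-1/m})\to0$. Do this for every $k$ and every monomial. A change $\Delta=O(n^{-1/2})$ costs $O(\lambda_n/\sqrt n)\to0$, so eq.(17) gives condition 2. $\square$

**Theorem 5.** *In each of the cases (A)–(C), if $\lambda_n/\sqrt n\to\infty$, then $n\|\hat f\|^2\to\infty$ in probability. If the true network is unsplit, $R$ attains its minimum at some $\tau^*\in(0,\infty)$, and*
$$R(\tau^*)<R(0)=\sigma^2D_2<\sigma^2D_3<\cdots.$$

*Proof.* Fix $m$ and consider the event $\|\hat f\|\le m/\sqrt n$. Eq.(11) remains valid and gives $\Omega(\hat\theta)\le\Omega^*+o(1)$. As in Step 2 of Theorem 1, $|\hat u|\le\rho$ on this event, apart from a set of vanishing probability. Eq.(8) with $N=\|\cdot\|$ and eq.(13) give
$$M_n(\hat\theta)\ge-C\Gamma_n(m+\sqrt n|\hat u|^3)+\tfrac14\lambda_n|\hat u|^2-Cm\lambda_n/\sqrt n\ge-(Cm+o_p(1))\lambda_n/\sqrt n.$$
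On the other hand, multiplying the weights of $\theta^*$ by $1-s/\sqrt n$ gives $M_n=-(s\Omega^*+o_p(1))\lambda_n/\sqrt n$. Taking $s\Omega^*>Cm$, we see that the probability of the event tends to zero.

In the unsplit case, $\mathcal C=V_2$, on which $J$ is the sum of a linear function and a nonzero seminorm. Thus $R$ is continuous and $EJ(Z)>0$, where $Z$ is now normal on $V_2$. At $\tau=0$ the supremum in eq.(15) is attained only at $Z/\|Z\|$. Differentiating under the expectation, by dominated convergence, gives $R'(0+)=-2EJ(Z)<0$. Since $J$ takes negative values, $R(\tau)\to\infty$ as $\tau\to\infty$. $\square$

Thus a suitable coefficient of order $\sqrt n$ generalizes better than every larger order and every order covered by Theorem 4. In regular models, by contrast, the best coefficient is of constant order ([1]).

## 7 Discussion

We have shown that weight decay removes the asymptotic cost of additional width, without knowledge of the true function or of the number of true units. In Theorem 4, the expected training and test errors are $\sigma^2(1\mp D_\kappa/n)+o(1/n)$. The relation underlying AIC is therefore restored, with $D_\kappa$ in place of the number of parameters.

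The analysis concerns a fixed true network of the same depth as the model. The constants are not uniform as that network approaches a degenerate one, and in case (A) the required sample size may depend on the bound on the widths. We have studied minimizers, and have not shown that a gradient method finds them.

Two questions remain. For $\lambda_n$ of the exact order $n^{1/\kappa}$ with $\kappa\ge3$, and for split networks with $n^\gamma\le\lambda_n=O(n^{1/3})$, we have the $O(1/n)$ bound but no limit law. Also, the global minimizer of a very deep network has this bound at every fixed width and interpolates the noise at large polynomial widths. We do not know at which width the change occurs.
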